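\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Zeroth-order methods under inexact coupling]{Complexity Guarantees for Zeroth-order Methods via Curvature-adapted Gaussian Smoothing: Tolerating Inexact Coupling up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
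\begin{abstract}
Wang, Chakraborty and Shanbhag showed that a nonsmooth convex stochastic program in $\R^n$, decision-dependent or not, can be solved to accuracy $\varepsilon$ with $\cO(n^2\varepsilon^{-2})$ function evaluations. They require evaluations at different decisions to be coupled so that their difference is $L_0$-Lipschitz in mean square. This excludes measurement error, inexact simulation and discrete responses with unknown law. We allow the coupling to leave a residual error of size $\nu$. On a feasible set of radius $R$, we retain the $\cO(n^2\varepsilon^{-2})$ bound for $\nu$ as large as $L_0R/\sqrt n$, up to logarithmic factors in $\nu$. The standard analysis of smoothing needs $\nu=\cO(\varepsilon)$. We then prove that no method tolerates more: up to logarithmic factors, the bound is attainable in the worst case if and only if $\nu\lesssim\max\{\varepsilon,L_0R/\sqrt n\}$. For discrete decision-dependent responses we obtain a complexity of $\tilde\cO(n^{5/2}\varepsilon^{-2})$. Only second moments are assumed.
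\end{abstract}
\maketitle

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x),\qquad\text{where } f(x)\triangleq\E_{\xi\sim\mathcal D(x)}\big[\hat F(x,\xi)\big].
\end{equation}
Here $f:\R^n\to\R$ is convex and possibly nonsmooth, $X$ is a closed convex set within distance $R$ of a given $x_0\in X$, and the law $\mathcal D(x)$ may depend on the decision. A zeroth-order (ZO) method observes only noisy values $F_x$ with mean $f(x)$. Its efficiency depends on how well two such values can be coupled, which we measure by
\begin{equation}\label{couple}
\|F_x-F_y\|_{L^2}\ \le\ L_0\|x-y\|+\nu .
\end{equation}
We call $\nu\ge0$ the \emph{residual}. The main result of Wang, Chakraborty and Shanbhag \cite[Cor.~4.1]{WCS} concerns $\nu=0$. Their exponentially-shifted Gaussian smoothing scheme then computes an $\varepsilon$-solution in $\cO(n\varepsilon^{-2})$ iterations and $\cO(n^2\varepsilon^{-2})$ evaluations. We determine how large $\nu$ may be before this conclusion fails.

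\subsection{Gradient estimation under noise}
Gaussian smoothing \cite{NS} estimates a gradient from the values at two nearby points. If every sample function is Lipschitz, which is stronger than \eqref{couple} with $\nu=0$, the optimal complexity on a ball is $\Theta(n\varepsilon^{-2})$ \cite{DJWW,Sh17}. A residual is costly for such schemes. The two points must lie within $\cO(\varepsilon)$ of each other to control the bias, and the residual is divided by this distance. The result is an extra term $n^2\nu^2\varepsilon^{-4}$ (cf.\ \cite{ACPT} and Remark~\ref{rem:fixed}), so the tolerance vanishes with $\varepsilon$.

Alternatively, one may ignore the coupling. The Newton-type methods of Lattimore and Gy\"orgy \cite{LG} and Fokkema et al.\ \cite{FHLM} need $\tilde\cO(n^3\varepsilon^{-2})$ independent sub-Gaussian observations on a ball, up to lower-order terms. A recent preprint \cite{Cubic} brings the exponent of $n$ below three, but a lower bound of Rajaraman \cite{Raj} prevents it from going below $5/2$. Table~\ref{tab} compares these guarantees with ours.

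\begin{table}[htb]
\small\centering
\caption{Oracle complexity under \eqref{couple}, with $L_0=R=1$, $\nu\le1$ and $\varepsilon\lesssim n^{-1/2}$. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{lcc}
\hline
Literature & General $\nu$ & $\nu=n^{-1/2}$\\ \hline
Wang et al.\ \cite{WCS} & $n^2\varepsilon^{-2}$, for $\nu=0$ only & not covered\\
Fixed smoothing & $n^2\varepsilon^{-2}+n^2\nu^2\varepsilon^{-4}$ & $n\varepsilon^{-4}$\\
One-point methods \cite{LG,FHLM,Cubic} & $n^{p}\varepsilon^{-2}$, $p\in[5/2,3]$ & $n^{p}\varepsilon^{-2}$\\ \hline
This work, upper bound & $(n^2+n^3\nu^2)\varepsilon^{-2}$ & $n^2\varepsilon^{-2}$\\
This work, lower bound & $(n^2+n^{5/2}\nu)\varepsilon^{-2}$ & $n^2\varepsilon^{-2}$\\ \hline
\end{tabular}
\end{table}

\begin{tcolorbox}
{\bf Challenge I.} With a positive residual, these guarantees lose either the exponent of $\varepsilon$ or that of $n$. \emph{Can both be kept?}
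\end{tcolorbox}

\subsection{Coupling in decision-dependent problems}
In performative prediction \cite{PZMH}, two decisions generate data from different laws, so one sample cannot simply be used twice. Some ZO methods therefore work with uncoupled observations; see \cite{LWYL} for the nonsmooth nonconvex case. When $\mathcal D(\cdot)$ is unknown, \cite{WCS} instead assumes a random field that is Lipschitz in mean square. Any independent measurement error violates that assumption. So does a binary response, such as a purchase, whose probability varies with $x$.

\begin{tcolorbox}
{\bf Challenge II.} \emph{How accurate must the coupling be for an $\cO(n^2\varepsilon^{-2})$ guarantee to be possible, and what can be achieved with discrete responses?}
\end{tcolorbox}

\subsection{Contributions} Let $\Lambda_\varepsilon\triangleq\ln(2nL_0R/\varepsilon)$.
\begin{enumerate}[label=\textbf{\Roman*.},wide,labelindent=0pt]
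\item {\bf The same oracle complexity under a weaker hypothesis.} Theorem~\ref{thm:up} gives expected error $\varepsilon$ with
$\cO\big((n^2L_0^2R^2+n^3\nu^2\Lambda_\varepsilon^4)\varepsilon^{-2}\big)$ evaluations. The bound of \cite{WCS} thus holds, with no logarithmic loss, whenever $\nu\le L_0R/(\sqrt n\Lambda_\varepsilon^2)$. Standard mini-batching also removes the factor $n$ from the iteration count.
\item {\bf Sharpness of the threshold.} Theorem~\ref{thm:low} shows that $n^2\varepsilon^{-2}$ is optimal on the ball. It also shows that this rate is unattainable once $\nu$ exceeds $\max\{\varepsilon,L_0R/\sqrt n\}$ by more than logarithmic factors. The method may evaluate each sample at any number of points.
\item {\bf Discrete responses.} Couplings that are H\"older of order $\alpha$ in mean square admit complexity $\tilde\cO(n^{3-\alpha}\varepsilon^{-2})$. Discrete responses correspond to $\alpha=1/2$.
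\end{enumerate}

Our scheme follows the online Newton template of \cite{LG,FHLM}, in which Hessian estimates shape the smoothing covariance and a log-determinant pays for the bias. We exploit the fact that this template probes at distance about $R/\sqrt n$, almost regardless of $\varepsilon$, and we analyze it for coupled observations with two moments. The objectives in the lower bound adapt the hidden tube of \cite{Raj}. The new difficulty there is that coupled observations can be far more informative than independent ones. We handle it with a multiscale noise field and a randomized disclosure argument.

Section~\ref{sec:smooth} develops the estimators and Section~\ref{sec:dd} treats decision-dependent models. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds.

\medskip\noindent{\em Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The vector $Z$ is standard Gaussian in $\R^n$. The point $x^*$ solves \eqref{prob} and $f^*=f(x^*)$. The letters $C,c$ denote positive absolute constants.

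\section{Curvature-adapted Gaussian smoothing}\label{sec:smooth}
The upper bounds rest on a single assumption.

\begin{assumption}\label{asm}
The function $f:\R^n\to\R$ is convex, $X$ is closed and convex, $x_0\in X$, and $\|x-x_0\|\le R$ on $X$. Given $x,y\in\R^n$, an oracle uses fresh randomness to return $(F_x,F_y)$ with means $(f(x),f(y))$ satisfying \eqref{couple}. The constants $L_0,R>0$ and $\nu\ge0$ are known.
\end{assumption}

If only $\|x_0-x^*\|\le R$ is known, we intersect $X$ with the corresponding ball. The function $f$ is $L_0$-Lipschitz, because for every $t\ge1$ convexity gives
\[f(x+v)-f(x)\le (f(x+tv)-f(x))/t\le L_0\|v\|+\nu/t.\]
Rescaling $x$ replaces $(L_0,R)$ by $(L_0R,1)$, so we take $R=1$ in the scheme and in all proofs.

\subsection{A curvature inequality for the smoothed function}
For $\rho>0$ and a matrix $P\succeq I/2$, let $\Sigma=\rho^2P^{-1}$ and $f_\Sigma(x)=\E f(x+\Sigma^{1/2}Z)$. Define
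\begin{equation}\label{bars}
\bar g\triangleq P^{-1/2}\nabla f_\Sigma(x),\qquad \bar H\triangleq\rho\,P^{-1/2}\nabla^2f_\Sigma(x)P^{-1/2}.
\end{equation}
With $D=\nabla f(x+\Sigma^{1/2}Z)$, Gaussian integration by parts gives $\bar g=P^{-1/2}\E D$ and $\bar H=P^{-1/2}\E[DZ^\top]$. Hence
\begin{equation}\label{barbd}
\|\bar g\|\le\sqrt2L_0,\qquad 0\preceq\bar H\preceq\sqrt2L_0I,\qquad \tr(P\bar H)\le L_0\sqrt{\tr P}.
\end{equation}
The next lemma is a variant of the quadratic surrogate bound in \cite{LG}. It expresses the smoothing bias through the curvature at $x$, which can be estimated.

\begin{lemma}\label{lem:curv}
Let $2n\rho^2\le1$, $\tau\ge1$, $x\in X$ and $u=P^{1/2}(x-x^*)$. If $\|u\|\le10$, then
\[
f(x)-f^*\ \le\ \bar g^\top u-\frac{u^\top\bar Hu}{10\tau}+2\rho\tr\bar H+9L_0e^{-\tau^2/2}.
\]
\end{lemma}
\begin{proof}
We use only that $\|x-x^*\|\le2$, not that $x^*$ is optimal. By mollification we may therefore assume that $f$ is smooth. The functions
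\[a(y)=f(x^*)-f(y)-\nabla f(y)^\top(x^*-y),\qquad b(y)=\tr(\Sigma\nabla^2f(y))\]
are nonnegative. Let $z=\Sigma^{1/2}Z$, $A(y)=\E a(y+z)$ and $B(y)=\E b(y+z)$. Integration by parts gives $B(y)=\E[\nabla f(y+z)^\top z]$, so
\begin{equation}\label{AB}
A(y)=f(x^*)-f_\Sigma(y)-\nabla f_\Sigma(y)^\top(x^*-y)+B(y).
\end{equation}
Since $\tr\Sigma\le1$, we have $B\le L_0$ and $A(y)\le2L_0(\|x^*-y\|+1)$. Put $v=x^*-x$. Differentiating \eqref{AB} yields $v^\top\nabla^2f_\Sigma(x)v=\partial_vB(x)-\partial_vA(x)$.

Suppose $w^\top\Sigma^{-1}w=1$, so that $\|w\|\le1$, and let $\zeta=w^\top\Sigma^{-1}z$. From $\zeta\le\tau+e^{\tau\zeta-\tau^2}$ and $a\ge0$,
\[
\partial_wA(x)=\E[\zeta\,a(x+z)]\le\tau A(x)+e^{-\tau^2/2}A(x+\tau w).
\]
The same holds for $B$. Apply this to $A$ along $-v$ and to $B$ along $v$. As $(v^\top\Sigma^{-1}v)^{1/2}\le10/\rho$,
\[
u^\top\bar Hu=\rho\,v^\top\nabla^2f_\Sigma(x)v\le10\big[\tau A(x)+\tau B(x)+(7+2\tau)L_0e^{-\tau^2/2}\big].
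\]
Insert the resulting lower bound on $A(x)$ into \eqref{AB}, and use $f\le f_\Sigma$ and $B(x)=\rho\tr\bar H$.
\end{proof}

\subsection{Moment bounds for the gradient and Hessian estimators}
Draw independent copies $Z_1,\dots,Z_{2m}$ of $Z$. Let $Y_j=F_{x+\Sigma^{1/2}Z_j}-F_x$, using a separate oracle call for each $j$. Set
\begin{equation}\label{est}
\hat g\triangleq\frac1{m\rho}\sum_{j=1}^mY_jZ_j,\qquad \hat H\triangleq\frac1{m\rho}\sum_{j=m+1}^{2m}Y_j(Z_jZ_j^\top-I).
\end{equation}

\begin{proposition}\label{prop:mom}
The estimators $\hat g,\hat H$ are independent, with means $\bar g,\bar H$. Moreover, $\E\|\hat g\|^2\le G^2$ and $\E\hat H^2\preceq G^2I$, where
\begin{equation}\label{G}
G^2\triangleq2L_0^2+\frac{n+1}{m}\Big(4(n+4)L_0^2+\frac{2\nu^2}{\rho^2}\Big).
\end{equation}
\end{proposition}
\begin{proof}
The means follow by integration by parts. By \eqref{couple} and $P\succeq I/2$, we have $\E[Y_j^2\mid Z_j]\le4L_0^2\rho^2\|Z_j\|^2+2\nu^2$. The second moment of an average of $m$ i.i.d.\ terms is at most the squared mean plus $1/m$ times the second moment of one term. Now use \eqref{barbd} and the identities
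\[\E\|Z\|^4=n(n+2),\quad \E(ZZ^\top-I)^2=(n+1)I,\quad \E\big[\|Z\|^2(ZZ^\top-I)^2\big]=(n+1)(n+4)I.\qedhere\]
\end{proof}

\begin{remark}\label{rem:fixed}
With $P=I$ fixed, $K$ projected stochastic gradient steps on $f_\Sigma$ give expected error at most $RG/\sqrt K+L_0\rho\sqrt n$. Taking $m=1$ and $\rho=\varepsilon/(2L_0\sqrt n)$ gives the familiar complexity $\cO\big(n^2L_0^2R^2\varepsilon^{-2}(1+\nu^2/\varepsilon^2)\big)$.
\end{remark}

\section{Decision-dependent models with inexact coupling}\label{sec:dd}
We describe three situations in which \eqref{couple} holds.

\subsection{Exact coupling}
All three settings of \cite{WCS} have $\nu=0$. For the standard setting this is their Assumption~2.2, for known densities it is their Proposition~3.1, and for unknown densities it is their Assumption~3.2. Assumption~\ref{asm} needs only pairwise couplings, which need not come from a single random field.

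\subsection{Simulation and measurement error}
Let $\hat F$ be $\hat L$-Lipschitz in each argument. Suppose a simulator produces $\xi_x\sim\mathcal D(x)$ and $\xi_y\sim\mathcal D(y)$ with $\|\xi_x-\xi_y\|_{L^2}\le c_1\|x-y\|+c_2$. Suppose also that each loss is recorded with a centered error of variance at most $s^2$. By the triangle inequality, \eqref{couple} holds with $L_0=\hat L(1+c_1)$ and $\nu=\hat Lc_2+2s$.

\subsection{Discrete responses}\label{sec:disc}
Let $\hat F$ be $\hat L$-Lipschitz in $x$, with $|\hat F(x,\xi)-\hat F(x,\xi')|\le M$. If the responses are coupled so that $\Pb(\xi_x\ne\xi_y)\le c_1\|x-y\|$, then
\[
\|F_x-F_y\|_{L^2}\le\hat L\|x-y\|+M\sqrt{c_1\|x-y\|}.
\]
An example is $\hat F(x,\xi)=q(x)-\xi$, where $q$ is a cost and $\xi_x=\mathbf 1\{U\le p(x)\}$ is a purchase indicator driven by a common uniform variable $U$. Every coupling has $\E(\xi_x-\xi_y)^2\ge|p(x)-p(y)|$. Thus $\nu=0$ is impossible near any point where $\nabla p\neq0$. Corollary~\ref{cor:holder} covers this case.

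\section{Nonsmooth convex optimization under inexact coupling}\label{sec:up}
\subsection{The zeroth-order scheme}
Given an iteration count $K$ and a batch size $m$, define $G$ by \eqref{G} and set
\[
\Lambda=\lceil\log_2(nK)\rceil+7,\qquad\rho=\frac1{40n\Lambda^2},\qquad\beta=\frac1{10\Lambda},\qquad\gamma=\frac1{G\sqrt K}.
\]
Let $\psi$ clip the eigenvalues of a symmetric matrix to $[-\frac1{4\Lambda},\frac1{4\Lambda}]$, a device from robust matrix estimation \cite{Min}. Start from $x_0$ and $P_0=I$. For $k=0,\dots,K-1$, compute $\hat g_k,\hat H_k$ by \eqref{est} at $(x_k,P_k)$ and update
\begin{equation}\label{alg}
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_{x\in X}\big\|P_k^{1/2}(x-x_k)+\gamma\hat g_k\big\|,\\
P_{k+1}&=P_k^{1/2}(I+U_k)P_k^{1/2},\qquad U_k=\psi(\gamma\beta\hat H_k).
\end{aligned}
\end{equation}
If $P_k\not\succeq I/2$ for some $k<K$, stop and return $\bar x=x_0$. Otherwise return $\bar x=\frac1K\sum_{k<K}x_k$. Each iteration uses $4m$ evaluations and one weighted projection.

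For the analysis, put $u_k=P_k^{1/2}(x_k-x^*)$. Let $\sigma$ be the first $k$ such that $k=K$, $\|u_k\|>10$ or $P_k\not\succeq I/2$. Write $\E_k$ for expectation given the history before iteration $k$, and $\bar g_k,\bar H_k$ for \eqref{bars} at $(x_k,P_k)$. Let $\delta=\beta^2/K$. Since $|\psi(t)-t|\le\Lambda t^2$ and $\psi(t)^2\le t^2$, Proposition~\ref{prop:mom} gives, on $\{k<\sigma\}$,
\begin{equation}\label{U}
-\Lambda\delta I\preceq\E_kU_k-\gamma\beta\bar H_k\preceq\Lambda\delta I,\qquad\E_kU_k^2\preceq\delta I.
\end{equation}

\begin{lemma}\label{lem:metric}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Pb(P_\sigma\not\succeq I/2)\le1/100$.
\item $\gamma\beta\,\E\sum_{k<\sigma}\tr\bar H_k\le n\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
All one-step bounds below are on $\{k<\sigma\}$.

(a) The Lieb--Thirring inequality \cite{Ar} states that $\tr(BAB)^q\le\tr(B^qA^qB^q)$ for $A,B\succeq0$ and $q\ge1$. Thus $\tr P_{k+1}^{-\Lambda}\le\tr\big(P_k^{-\Lambda}(I+U_k)^{-\Lambda}\big)$. As $\Lambda\ge7$, Taylor's theorem gives $(1+t)^{-\Lambda}\le1-\Lambda t+\Lambda^2t^2$ for $|t|\le1/(4\Lambda)$. By \eqref{U} and $\bar H_k\succeq0$,
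\[
\E_k\tr P_{k+1}^{-\Lambda}\le(1+2\Lambda^2\delta)\tr P_k^{-\Lambda}=\Big(1+\frac1{50K}\Big)\tr P_k^{-\Lambda}.
\]
Hence $\E\tr P_\sigma^{-\Lambda}\le e^{1/50}n$. If $P_\sigma\not\succeq I/2$, this trace exceeds $2^\Lambda\ge128n$. Markov's inequality proves (a).

(b) From $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ and \eqref{U},
\[
\E_k\ln\det P_{k+1}\ge\ln\det P_k+\gamma\beta\tr\bar H_k-n(\Lambda+1)\delta.
\]
Since $(\Lambda+1)\delta K\le1$, the left side of (b) is at most $n+\E\ln\det P_\sigma$. Next, \eqref{barbd} and \eqref{U} give
\[
\E_k\tr P_{k+1}\le(1+1/K)\tr P_k+\sqrt{\tr P_k/K}\le(1+2/K)\tr P_k+1/4.
\]
So $\E\tr P_\sigma\le e^2(n+K/4)$. By Jensen's inequality,
\[\E\ln\det P_\sigma\le n\ln(\E\tr P_\sigma/n)\le n(2+\ln(2K))\le n(\Lambda-1).\qedhere\]
\end{proof}

\begin{proposition}[{\bf Rate of convergence}]\label{prop:rate}
Under Assumption~\ref{asm}, $f(\bar x)-f^*\le35G/\sqrt K$ with probability at least $3/4$.
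\end{proposition}
\begin{proof}
Work on $\{k<\sigma\}$ and let $v=P_k^{1/2}(x_{k+1}-x^*)$. Projections are non-expansive, so $\|v\|\le\|u_k-\gamma\hat g_k\|$ and $\|v-u_k\|\le\gamma\|\hat g_k\|$. Consequently,
\[
\E_k\|v\|^2\le\|u_k\|^2-2\gamma\bar g_k^\top u_k+\frac1K,\qquad \E_k\|v\|^2\le121,\qquad
\E_k[v^\top\bar H_kv]\le2u_k^\top\bar H_ku_k+\frac{2G}K.
\]
We have $\|u_{k+1}\|^2=v^\top(I+U_k)v$, and $U_k$ is conditionally independent of $v$. Use \eqref{U}, $121\Lambda\delta\le1/K$ and $2\gamma\beta G\le1$ to obtain
\[
\E_k\|u_{k+1}\|^2\le\|u_k\|^2-2\gamma\big(\bar g_k^\top u_k-\beta u_k^\top\bar H_ku_k\big)+3/K.
\]
Apply Lemma~\ref{lem:curv} with $\tau=\Lambda$. Since $9e^{-\Lambda^2/2}\le1/K$ and $\gamma L_0\le1$,
\[
\E_k\|u_{k+1}\|^2\le\|u_k\|^2-2\gamma(f(x_k)-f^*)+4\gamma\rho\tr\bar H_k+5/K.
\]
Sum over $k<\sigma$. By Lemma~\ref{lem:metric}(b), the trace terms contribute at most $4\rho n\Lambda/\beta=1$. As $\|u_0\|\le1$,
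\[
\E\|u_\sigma\|^2+2\gamma\,\E\sum_{k<\sigma}(f(x_k)-f^*)\le7.
\]
Thus $\|u_\sigma\|>10$ has probability at most $0.07$, and the sum exceeds $35/\gamma$ with probability at most $0.1$. Outside these events and that of Lemma~\ref{lem:metric}(a), we have $\sigma=K$. Convexity then gives $f(\bar x)-f^*\le35/(\gamma K)$.
\end{proof}

\subsection{Iteration and oracle complexity}
\begin{theorem}[{\bf Complexity under inexact coupling}]\label{thm:up}
Suppose Assumption~\ref{asm} holds and $0<\varepsilon\le L_0R$. A point $\hat x\in X$ with $\E f(\hat x)-f^*\le\varepsilon$ can be computed with $\cO(L_0^2R^2\varepsilon^{-2})$ iterations of \eqref{alg} and at most
\[
C\,\frac{n^2L_0^2R^2+n^3\nu^2\Lambda_\varepsilon^4}{\varepsilon^2}
\]
function evaluations.
\end{theorem}
\begin{proof}
For $\varepsilon'\le2L_0$, choose
\[K=\lceil3675L_0^2/\varepsilon'^2\rceil,\qquad m=\big\lceil(n+1)\big(4(n+4)+2\nu^2/(L_0\rho)^2\big)\big\rceil.\]
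Then $G^2\le3L_0^2$, so one run has error at most $\varepsilon'$ with probability at least $3/4$. It uses $4mK\le C(n^2L_0^2+n^3\nu^2\Lambda^4)/\varepsilon'^2$ evaluations.

To pass to expectation, let $\varepsilon_j=2^j\varepsilon/4$ and let $J$ be the first index with $\varepsilon_J\ge2L_0$. Put $y_J=x_0$. For $j=J-1,\dots,0$, make a fresh run with $\varepsilon'=\varepsilon_j$ and call its output $z_j$. Estimate $f(z_j)-f(y_{j+1})$ by averaging $\lceil(2L_0+\nu)^2/\varepsilon_j^2\rceil$ oracle differences. Let $y_j$ be the point that appears better.

A wrong choice costs at most the estimation error, whose mean absolute value is at most $\varepsilon_j$. Hence $e_j=\E f(y_j)-f^*$ satisfies $e_j\le2\varepsilon_j+e_{j+1}/4$. Since $e_J\le\varepsilon_J$, induction gives $e_j\le4\varepsilon_j$. Take $\hat x=y_0$. Every run has $\Lambda\le C\Lambda_\varepsilon$, and the costs are bounded by a geometric series.
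\end{proof}

\begin{corollary}[{\bf H\"older couplings}]\label{cor:holder}
Replace \eqref{couple} by $\|F_x-F_y\|_{L^2}\le L\|x-y\|+s(\|x-y\|/R)^\alpha$, where $\alpha\in(0,1]$. Then $\tilde\cO\big((n^2L^2R^2+n^{3-\alpha}s^2)\varepsilon^{-2}\big)$ evaluations suffice. In particular, the models of Section~\ref{sec:disc} have complexity $\tilde\cO(n^{5/2}\varepsilon^{-2})$.
\end{corollary}
\begin{proof}
Use $t^\alpha\le r^\alpha(1+t/r)$ with $r=n^{-1/2}$. This gives \eqref{couple} with $L_0=L+sn^{(1-\alpha)/2}/R$ and $\nu=sn^{-\alpha/2}$.
\end{proof}

\section{Establishing sharpness of the threshold}\label{sec:low}
We now grant the stronger oracle of \cite[Def.~3.2]{WCS}. In each call, the method submits any finite subset of $\R^n$ and receives the values there of an independent copy of a random field $F$. The method may be randomized and may adapt to earlier calls. It submits at most $N$ points in total and returns $\hat x\in X$. We normalize $L_0=R=1$.

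\begin{theorem}[{\bf Lower bound}]\label{thm:low}
Let $X$ be the unit ball, $0<\varepsilon\le1/500$ and $0\le\nu\le1$. Suppose a method achieves $\E f(\hat x)-f^*\le\varepsilon$ for every field that has a convex mean $f$ and satisfies \eqref{couple} with $L_0=1$. Then
\[
N\ \ge\ c\,\frac{n^2}{\varepsilon^2}\max\Big\{1,\ \Lambda_\varepsilon^{-5}\min\Big\{\sqrt n\,\nu,\ \frac{\nu^2}{\varepsilon^2}\Big\}\Big\}.
\]
\end{theorem}

Together with Theorem~\ref{thm:up} and Remark~\ref{rem:fixed}, this immediately gives the following.

\begin{corollary}[{\bf Sharp threshold}]
In this setting, the minimax oracle complexity is $\Theta(n^2\varepsilon^{-2})$ if $\nu\le\max\{\varepsilon,n^{-1/2}\Lambda_\varepsilon^{-2}\}$. For $t\ge1$, it is at least $ct\,n^2\varepsilon^{-2}$ if $\nu\ge t\Lambda_\varepsilon^5\max\{\varepsilon,n^{-1/2}\}$.
\end{corollary}

\subsection{A multiscale noise field}
The first lemma provides noise under which Fisher information grows at most linearly with the number of points, however they are clustered.

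\begin{lemma}\label{lem:noise}
Let $N,J\ge1$ be integers, $\kappa=2^J$, $\nu\ge1/\kappa$ and $k=\lceil2\log_2N\rceil+4$. There exist a random matrix $\mathsf A$ and a field $\cE$ on $\R^n$, centered Gaussian given $\mathsf A$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item With $r=\|x-x'\|$, we have $\|\cE(x)-\cE(x')\|_{L^2}\le r/2+\nu\min\{1,\kappa r\}^{1/2}$.
\item Fix distinct $x_1,\dots,x_m$ with $m\le N$. The covariance $\mathsf C$ of $(\cE(x_i))_i$ given $\mathsf A$ is a.s.\ invertible. Let $\phi_i$ be vectors in a Euclidean space with $\|\phi_i-\phi_{i'}\|\le\Gamma\|x_i-x_{i'}\|$. Then
\[
\E\sum_{i,i'}(\mathsf C^{-1})_{ii'}\langle\phi_i,\phi_{i'}\rangle\le Cmk^3\Gamma^2\cdot
\begin{cases}J^2&\text{if }\max_i\|\phi_i\|\le\Gamma,\\(\kappa\nu)^{-2}&\text{if }\max_i\|\phi_i\|\le\Gamma/\kappa.\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in\R^k$ and $v\in\mathbb Z^k$, let $\chi_v(y)=\Pb(\lfloor y+U\mathbf 1\rfloor=v)$, where $U$ is uniform on $[0,1)$. These are the hat functions of the Freudenthal triangulation. They sum to one, at most $k+1$ are positive at any $y$, and $\chi_v(y)>0$ implies $\|y-v\|_\infty<1$. Using the same $U$ at two points gives
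\[\textstyle\sum_v|\chi_v(y)-\chi_v(y')|\le2\min\{1,\|y-y'\|_1\}.\]
Let $\mathsf A\in\R^{k\times n}$ have i.i.d.\ $\mathcal N(0,k^{-2})$ entries, and let $\zeta_{j,v}$ be independent standard normals. With $\ell_j=2^{-j}$, define
\[
\cE(x)=\sum_{j\ge0}a_j\sum_v\zeta_{j,v}\,\chi_v(\mathsf Ax/\ell_j),\qquad
a_j=\begin{cases}\ell_j/(4\sqrt J),&j<J,\\ \nu\sqrt{\kappa\ell_j}/4,&j\ge J.\end{cases}
\]

(a) Since $\E\|\mathsf A(x-x')\|_1^2\le r^2$, the mean-square increment is at most
\[\textstyle4\sum_ja_j^2\min\{1,r^2/\ell_j^2\}\le r^2/4+\nu^2\min\{1,\kappa r\}.\]

(b) The points $y_i=\mathsf Ax_i$ are a.s.\ distinct. At fine levels they involve disjoint sets of vertices, so $\mathsf C$ is invertible. Let $\Delta=\max_{i\ne i'}\|x_i-x_{i'}\|/\|y_i-y_{i'}\|_\infty$, with $\Delta=0$ if $m=1$. A union bound gives $\Pb(\Delta\ge kt)\le m^2t^{-k}$, whence $\E\Delta^2\le5k^2$.

By the least-norm formula, the quadratic form in (b) is at most $\sum_{j,v}\|\alpha_{j,v}\|^2/a_j^2$ for any representation
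\begin{equation}\label{rep}
\textstyle\phi_i=\sum_{j,v}\alpha_{j,v}\,\chi_v(y_i/\ell_j),\qquad i=1,\dots,m.
\end{equation}
We construct one. Call $v$ active at level $j$ if $\chi_v(y_i/\ell_j)>0$ for some $i$. Choose one such $i$ and set $\phi_{j,v}=\phi_i$. Each level has at most $m(k+1)$ active vertices. The interpolant $\phi_i^{(j)}=\sum_v\phi_{j,v}\chi_v(y_i/\ell_j)$ is within $2\Gamma\Delta\ell_j$ of $\phi_i$.

Write $2U=B+U'$, where $B$ is a fair bit and $U'$ is an independent uniform variable. Then
\[\lfloor y+U\mathbf 1\rfloor=\big\lfloor(\lfloor2y+U'\mathbf 1\rfloor+B\mathbf 1)/2\big\rfloor.\]
Therefore $\phi_i^{(j)}-\phi_i^{(j-1)}=\sum_v\alpha_{j,v}\chi_v(y_i/\ell_j)$, where, for active $v$,
\[
\alpha_{j,v}=\phi_{j,v}-\E_B\,\phi_{j-1,\lfloor(v+B\mathbf 1)/2\rfloor}.
\]
Both coarse vertices have positive weight at the point chosen for $v$. Hence $\|\alpha_{j,v}\|\le4\Gamma\Delta\ell_j$.

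Start the telescoping sum at level $j_0=0$ in the first case and $j_0=J$ in the second. At that level use $\alpha_{j_0,v}=\phi_{j_0,v}$, whose norm is at most $\Gamma\ell_{j_0}$. This gives \eqref{rep} at expected cost at most $Cmk^3\Gamma^2\sum_{j\ge j_0}\ell_j^2/a_j^2$. Finally, $\sum_{j<J}\ell_j^2/a_j^2=16J^2$ and $\sum_{j\ge J}\ell_j^2/a_j^2=32(\kappa\nu)^{-2}\le32$.
\end{proof}

\subsection{A family of convex objectives}\label{sec:family}
Let $n=2d$ and $x=(y,z)\in\R^d\times\R^d$. For odd $n$, the field ignores one coordinate. Let $h$ vanish on $(-\infty,0]$ and have derivative $h'(t)=\min\{t_+,1\}$. The smooth maximum $\mathsf M(s,t)=t+h(s-t)$ is convex and nondecreasing in each argument, and $t\le\mathsf M\le\max\{s,t\}$. It equals $t$ if $s\le t$, and $s-1/2$ if $s\ge t+1$.

Put $\eta=10\varepsilon$ and let $1\le\kappa\le1/(16\eta)$. For $\Theta=(W,\theta)\in\R^{d\times d}\times\R^d$, define
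\[
f^0(x)=\mathsf M\big(\kappa\|y-Wz\|-2,\,-\theta^\top z\big),\qquad
f_\Theta(x)=\eta\kappa\,\mathsf M\big(f^0(x)/\kappa,\,8(\|x\|-2)\big).
\]
These functions are convex. As in \cite{Raj}, $\theta$ is visible only in a thin tube around the subspace $\{y=Wz\}$. The oracle returns $F(x)=f_\Theta(x)+\cE(\Pi x)$, where $\Pi$ projects onto the ball of radius $4$.

Let $\mathcal G=\{\|W\|\le3,\ 0.9\le\|\theta\|\le2\}$. For $\Theta\in\mathcal G$, three facts hold.
\begin{enumerate}[label=(\roman*)]
\item The function $f_\Theta$ is $8\eta\kappa$-Lipschitz. By Lemma~\ref{lem:noise}(a), $F$ satisfies \eqref{couple} with $L_0=1$.
\item We have $f^0(x)/\kappa\le4\|x\|$. Hence $f_\Theta(x)=8\eta\kappa(\|x\|-2)$ for $\|x\|\ge4$, and a query at $x$ can be simulated by one at $\Pi x$.
\item On $X$ we have $f_\Theta=\eta f^0-\eta\kappa/2$ and $f^0\ge-\theta^\top z$. At the unit vector along $(W\theta,\theta)$, we have $f^0\le-\|\theta\|/\sqrt{10}$. So every $\hat x=(\hat y,\hat z)\in X$ satisfies
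\begin{equation}\label{gap}
f_\Theta(\hat x)-f_\Theta^*\ge\eta\big(\|\theta\|/\sqrt{10}-\theta^\top\hat z\big).
\end{equation}
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:low}}
We repeatedly use integration by parts, as in the van Trees inequality. Suppose a vector has density proportional to that of $\mathcal N(0,I/d)$ times a bounded Lipschitz function $\mathcal L\ge0$. Then each coordinate $t$ and each constant $p$ satisfy
\begin{equation}\label{stein}
\E[d\,t-\partial_t\ln\mathcal L]=0,\qquad\E[(t-p)(d\,t-\partial_t\ln\mathcal L)]=1.
\end{equation}

\medskip\noindent{\em Step 1: the bound $cn^2\varepsilon^{-2}$.}
This is the usual linear example (cf.\ \cite{Sh13,DJWW}). Let $F(x)=(Z/2-\eta\theta)^\top x$, with prior $\theta\sim\mathcal N(0,I_n/n)$. It satisfies \eqref{couple} with $\nu=0$ when $\|\theta\|\le1/(2\eta)$. A call with $m$ points reveals a projection of $Z/2-\eta\theta$ of rank at most $m$. The score of the transcript $\cT$ thus has second moment at most $4\eta^2N$. By \eqref{stein}, $\E\|\E[\theta\mid\cT]\|^2\le4\eta^2N/n^2$.

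The error is $\eta(\|\theta\|-\theta^\top\hat x)$, and $\E\|\theta\|\ge0.79$. Inadmissible values of $\theta$ contribute at most $4\eta^2$ to its mean. If $N\le n^2/(100\eta^2)$, some admissible $\theta$ therefore has expected error at least $\eta(0.79-0.2-4\eta)>\varepsilon$.

\medskip\noindent{\em Step 2: parameters.}
Let $\kappa_0=\min\{n^{1/4}\nu^{-1/2},1/(16\eta)\}$. Step 1 proves the theorem if $n$ is below an absolute constant, if $\kappa_0\nu\le2$, or if $\Lambda_\varepsilon^5\ge\sqrt n$. Exclude these cases and take $\kappa=2^J\in(\kappa_0/2,\kappa_0]$. Then $J\ge1$, $\kappa\nu\ge1$ and $\kappa^4\nu^2\le n$. It suffices to derive a contradiction from
\begin{equation}\label{budget}
N\le c_0\,n^2\kappa^2\nu^2\eta^{-2}\Lambda_\varepsilon^{-5}
\end{equation}
for a small absolute $c_0>0$. Put $\lambda=10\ln(4N)$. Then $k,J,\lambda\le C\Lambda_\varepsilon$, and $\lambda\le d$ because $n$ is large.

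Use the family of Section~\ref{sec:family}. By (ii), we may assume that all queries have norm at most $4$. Run the method under the prior in which $\Theta$ has i.i.d.\ $\mathcal N(0,1/d)$ entries. Write $b=1+\|W\|+\|\theta\|$. Standard Gaussian tail bounds give $\E b^4\le C$ and, for large $d$,
\[\Pb(\mathcal G^c)\le10^{-4},\qquad d\,\E\big[\|W\|^2\mathbf 1\{\|W\|>3\}\big]\le1.\]

\medskip\noindent{\em Step 3: disclosures.}
We enlarge the transcript. Maintain a subspace $V\subseteq\R^d$, initially zero, on which the maps $W$ and $\theta^\top$ are known. Before answering a call, process its points $(y,z)$ one at a time. Let $e=y-Wz$, and let $a$ be the projection of $z$ onto $V^\perp$. If $a\ne0$, toss a coin with success probability
\[
\varphi(r)=\operatorname{sech}^2\big(\lambda(r-\tfrac1{20})_+\big),\qquad r=\|e\|/\|a\|.
\]
On success, disclose $W\hat a$ and $\theta^\top\hat a$, where $\hat a=a/\|a\|$, and add $\hat a$ to $V$. Enlarging $V$ can only decrease $\|a\|$. So when the call is answered, each of its points satisfies
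\begin{equation}\label{nonhit}
\|a\|\le20\|e\|
\end{equation}
for the current $V$. Let $Q\le d$ be the total number of disclosures.

The transcript $\cT$ contains the method's random seed, the coins, the disclosures, and the matrix $\mathsf A$ and observed values of each completed call. Given $\cT$, the parameter $\Theta$ lies in the affine space fixed by the disclosures. Its density there is proportional to the prior times $\mathcal L$, the product of the coin probabilities and observation densities so far. This follows by induction: a coin or observation applies Bayes' rule, and a disclosure conditions on a block of coordinates determined by $\cT$. Each factor of $\mathcal L$ is bounded and Lipschitz in $\Theta$. Thus \eqref{stein} holds conditionally on $\cT$.

Let $(S_W,S_\theta)$ be the gradient of $\ln\mathcal L$ along this affine space, evaluated at the true $\Theta$. Each coin or observation adds its score, which is centered given $\Theta$ and the past. Each disclosure removes the orthogonal components $s=S_W\hat a$ and $s'=S_\theta^\top\hat a$. At the end of the run, therefore,
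\begin{equation}\label{pyth}
\E\|S_W\|_F^2+\E\sum_{\rm disc}\|s\|^2=I_W,\qquad\E\|S_\theta\|^2+\E\sum_{\rm disc}s'^2=I_\theta,
\end{equation}
where the sums run over disclosures, and $I_W,I_\theta$ are the total second moments of the added scores.

\medskip\noindent{\em Step 4: bounding the information.}
A coin does not depend on $\theta$. The gradient of $r$ along the affine space has norm one. The coin's score thus has conditional second moment $\varphi'^2/(\varphi(1-\varphi))=4\lambda^2\varphi$ if $r>1/20$, and zero otherwise. The coins together contribute at most $4\lambda^2\E Q\le4d^2\E Q$ to $I_W$.

For an observation, the conditional second moment is the quadratic form of Lemma~\ref{lem:noise}(b), applied to the gradients of $f_\Theta(x_i)$ along the affine space. These gradients are
\[
\phi_W=-\eta\kappa\,\omega(1-g)\,\hat e\,a^\top,\qquad\phi_\theta=-\eta\,\omega g\,a,
\]
where $\hat e=e/\|e\|$ and
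\[\omega=h'\big(f^0/\kappa-8(\|x\|-2)\big),\qquad g=1-h'\big(\kappa\|e\|-2+\theta^\top z\big).\]
Both gradients vanish when $a=0$, which by \eqref{nonhit} includes the case $e=0$. For two points of the call with $e,e'\ne0$, \eqref{nonhit} gives
\[
\|\hat ea^\top-\hat e'a'^\top\|_F\le\|a-a'\|+2\|a\|\,\|e-e'\|/\|e\|\le41b\|x-x'\|.
\]
The final bound is immediate if $a=0$ or $a'=0$. The weights $\omega,g\in[0,1]$ have Lipschitz constants $Cb$ and $C\kappa b$ in $x$. Moreover, $g\ne0$ forces $\|e\|\le4b/\kappa$ and hence $\|a\|\le80b/\kappa$. In the product rule, this cancels the factor $\kappa$ in the Lipschitz constant of $g$. Consequently, on the points of the call:
\begin{itemize}
\item $\phi_W$ has Lipschitz constant and norm at most $C\eta\kappa b^2$;
\item $\phi_\theta$ has Lipschitz constant at most $C\eta b^2$ and norm at most $C\eta b^2/\kappa$.
\end{itemize}
The matrix $\mathsf A$ of a call is independent of $\Theta$ and the preceding transcript. Apply Lemma~\ref{lem:noise}(b), sum over calls, and use \eqref{budget}:
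\begin{equation}\label{info}
\begin{aligned}
I_W&\le CN\eta^2\kappa^2\Lambda_\varepsilon^5+4d^2\E Q\le Cc_0d^3+4d^2\E Q,\\
I_\theta&\le CN\eta^2\Lambda_\varepsilon^3(\kappa\nu)^{-2}\le Cc_0d^2.
\end{aligned}
\end{equation}

\medskip\noindent{\em Step 5: counting disclosures.}
Condition on the transcript just after a successful coin and before the disclosure. Let $w=W\hat a$ and $p=(y-W(z-a))/\|a\|$. The vector $p$ is known and $\|w-p\|=r$. Summing \eqref{stein} over the coordinates of $w$ gives $\E[(w-p)^\top(dw-s)\mid\cT]=d$. Sum over disclosures, and use Cauchy--Schwarz and \eqref{pyth}:
\[
\E Q\le\Big(\E\sum_{\rm disc}r^2\Big)^{1/2}\Big(\big(\E[Q\|W\|^2]\big)^{1/2}+\sqrt{I_W}/d\Big).
\]
Put $q=\E Q+1$. Step 2 gives $\E[Q\|W\|^2]\le9q$. By the choice of $\lambda$,
\[\E\sum_{\rm disc}r^2\le\frac{\E Q}{100}+N\sup_{r\ge1/10}r^2\varphi(r)\le\frac q{100}.\]
Hence $q-1\le0.3q+0.1\sqrt{qI_W}/d$, which implies $q\le2+I_W/(10d^2)$. Together with \eqref{info}, this gives $\E Q\le2+Cc_0d$.

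\medskip\noindent{\em Step 6: conclusion.}
At a disclosure, apply the second identity in \eqref{stein} to $t=\theta^\top\hat a$ with $p=0$. Young's inequality gives $\E[t^2\mid\cT]\le2/d+\E[s'^2\mid\cT]/d^2$. At the end of the run, the first identity shows that the posterior mean of the undisclosed part of $\theta$ is $\E[S_\theta\mid\cT]/d$. By \eqref{pyth},
\[
\E\big\|\E[\theta\mid\cT]\big\|^2\le\frac{2\E Q}d+\frac{I_\theta}{d^2}\le\frac4d+Cc_0\le\frac1{100}
\]
for small $c_0$ and large $d$. Thus $\E[\theta^\top\hat z]\le0.1$. By \eqref{gap},
\[
\E\big[\mathbf 1_{\mathcal G}(f_\Theta(\hat x)-f_\Theta^*)\big]\ge\eta\Big(\tfrac{0.9}{\sqrt{10}}\Pb(\mathcal G)-0.1-\Pb(\mathcal G^c)^{1/2}\Big)>\varepsilon.
\]
Some $\Theta\in\mathcal G$ therefore violates the assumed guarantee. \qed

\begin{remark}
Take $\nu=n^{-1/6}$ and $\varepsilon\le n^{-1/3}/500$. Then $\nu\sqrt\kappa\le1$, so by Lemma~\ref{lem:noise}(a) the admissible instances above satisfy $\|F(x)-F(y)\|_{L^2}\le\|x-y\|+\|x-y\|^{1/2}$. The class in Corollary~\ref{cor:holder} with $\alpha=1/2$ thus requires $\tilde\Omega(n^{7/3}\varepsilon^{-2})$ evaluations.
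\end{remark}

\section{Concluding remarks}
The $\cO(n^2\varepsilon^{-2})$ guarantee of \cite{WCS} does not need a coupling that is accurate at every scale. Up to logarithmic factors, accuracy down to the distance $\max\{\varepsilon/L_0,R/\sqrt n\}$ is sufficient on every feasible set and necessary on the ball. Above this threshold our bounds do not match in general. For small $\varepsilon$ and $L_0=R=1$, the complexity lies between $n^{5/2}\nu\varepsilon^{-2}$ and $n^3\nu^2\varepsilon^{-2}$, up to logarithmic factors. For H\"older couplings of order $1/2$, the exponent of $n$ lies between $7/3$ and $5/2$. These gaps remain open.

\end{document}
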